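# Limits of Partial Protection in Random Mesh Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Partial protection reserves enough capacity for a fraction $q$ of a demand to survive any single link failure. The disjoint path algorithm of Kuperman, Modiano and Narula-Tam costs at most twice the optimum, yet came within 1.4% of it, on average, in simulations on random networks. We prove that on large sparse random networks no scheme improves on this algorithm by any fixed percentage. The networks have $n$ nodes, bounded degrees of at least two, and independent, identically distributed link costs in $(0,1]$. Capacity is bought separately in each direction. With high probability, both the optimum and the algorithm cost $\max\{1,qk/(k-1)\}L+O(\ln\ln n)$, where $k$ is the smaller endpoint degree and $L=\Theta(\ln n)$ is the typical shortest path cost. We also determine the gain from sharing spare capacity in random $d$-regular networks, $d\ge3$. For $n^{\beta+o(1)}$ demands with distinct endpoints, $0\le\beta<1$, optimal sharing removes exactly a fraction $\beta$ of the leading-order cost of protection.

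## I. INTRODUCTION

Full protection against link failures is expensive, and many services need only part of their rate during an outage. Partial protection guarantees that a fraction $q$ of a demand survives any one failure. A provider offering this guarantee can reserve a few disjoint paths for each demand. It can also solve a large linear program that reroutes traffic arbitrarily and shares capacity among demands. This paper asks how much the second approach can save.

Quantified grades of protection were introduced in [2], and multipath provisioning for them was studied in [3]. For $q=1$, reservations on disjoint paths were optimized in [4], and the integrality gap of a related fractional problem was determined in [5]. Our starting point is [1], which solves the minimum-cost problem exactly for $q\le\frac12$. For $q>\frac12$, it gives the Partial Protection Disjoint Path Routing Algorithm (PP-DPRA) and proves an approximation factor of two. On random 50-node networks, the average gap was only 1.4%. Sharing between demands was proposed in [1] as the next source of savings, and was pursued in [6]. To our knowledge, the optimal cost on sparse random networks has not been determined, with or without sharing.

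More is known about choosing a cheapest subgraph when costs are random. Shortest paths in sparse random graphs are analyzed in [7]. For complete graphs, disjoint paths are analyzed in [8] and Steiner trees in [9], where the cost per terminal has the same factor $\ln(n/K)$ that appears below. These results do not bound the protection linear program from below, since a fractional allocation can spread small capacities over the whole network.

In this work, we prove a lower bound for every feasible allocation by constructing a dual solution. The construction adapts the predimension functions used for sparse random graphs and in model theory [10], [11]. For one demand, the bound shows that PP-DPRA is within a factor $1+O(\ln\ln n/\ln n)$ of optimal with high probability, for all $q$ at once. For $n^{\beta+o(1)}$ demands with distinct endpoints in a random $d$-regular network, with $d\ge 3$ and $\beta<1$, we construct a shared allocation that meets the bound. At $q=1$, the optimal ratio of excess cost to unprotected cost tends to $(1-\beta)/(d-1)$. This can be compared with the familiar $1/(d-1)$ redundancy bound for span restoration [12].

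Section II gives the model, and Section III proves the lower bound. Section IV matches the bound for a single demand, and Section V matches it for shared protection in regular networks.

## II. PARTIAL PROTECTION MODEL

Each link $\{u,v\}$ has cost $c_{uv}$ and consists of two opposite arcs, which fail together. An allocation assigns capacity $x_{uv}\ge0$ to each arc and costs $\sum c_{uv}x_{uv}$. There are $K$ unit demands $(s_j,t_j)$, whose $2K$ endpoints are distinct and are called *terminals*.

An allocation is feasible if it carries all demands simultaneously and, after any one link fails, carries $q$ of each demand simultaneously. Flows may be split and rerouted freely. Let $T(q)$ be the minimum cost. For $K=1$, this is the linear program $LP_{PP}$ of [1].

Define
$$h_q(k)=\max\Big\{1,\frac{qk}{k-1}\Big\}.$$
Placing $h_q(k)/k$ on each of $k$ link-disjoint paths is feasible for one demand. Let $T_{DP}(q)$ be the cost of PP-DPRA, using the exact algorithm of [1] when $q\le\frac12$. PP-DPRA optimizes the allocation on the cheapest $k$ disjoint paths for every $k$, so it costs no more than this uniform allocation.

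In an arbitrary network, a small endpoint degree need not be paid for along the whole route. Suppose two free parallel links lead from $s$ to a node $v$, and many unit-cost parallel links lead from $v$ to $t$. For $q>\frac12$, disjoint paths cost $2q$, while the optimum approaches $1$. We will show that random networks allow no comparable saving.

Fix rational proportions $\pi_2,\dots,\pi_\Delta$ summing to one, with $\pi_2<1$, and let $n$ range over the integers for which every $n\pi_d$ is even. Assign degree $d$ to $n\pi_d$ nodes, and let $G$ be a uniformly random simple graph with these degrees. Link costs are drawn independently from a fixed distribution on $(0,1]$; unit costs are allowed. The terminals are chosen independently of the links and costs, and we treat them as fixed. Throughout, $K\le n^{1-\eta}$ for a fixed $\eta>0$. Put
$$\nu=\frac{\sum_d d(d-1)\pi_d}{\sum_d d\pi_d}>1,\qquad \phi(\theta)=\mathbb E\,e^{-\theta c}.$$
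Define $\alpha>0$ by $\nu\phi(\alpha)=1$, and let
$$L=\alpha^{-1}\ln n .$$
"With high probability" (w.h.p.) means with probability tending to one. Implicit constants may depend on $\eta$ and on the degree and cost distributions.

We compute in the *pairing model*, in which the $\ell=\sum_v d(v)$ half-links are paired uniformly at random. The result is simple with probability bounded away from zero, and is then distributed as $G$ [13]. Statements that hold w.h.p. therefore transfer to $G$.

Finally, split each terminal of degree $d$ into $d$ vertices of degree one, called its *ports*. Call the resulting graph $G^\circ$, and call its other vertices *inner*.

## III. LOWER BOUND ON THE MINIMUM COST

In this section, we first show that small subgraphs of $G^\circ$ cannot join ports cheaply. We then turn this fact into potentials on the entire network, which bound the cost of every allocation.

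Define $\theta$ by $\nu\phi(\theta)=e^{-1/\ln n}$, and set
$$M=\lceil5\ln^2n\rceil,\qquad \lambda=\theta^{-1}\ln(n/M^{12}),\qquad \kappa=\theta^{-1}\ln K .$$
Since $\ln\phi$ is smooth with negative derivative, $\theta=\alpha+O(1/\ln n)$. Hence, for large $n$,
$$\lambda=L-O(\ln\ln n),\qquad \kappa=\alpha^{-1}\ln K+O(1),\qquad 0\le\kappa\le\lambda. \tag{1}$$

### A. The Cost of Small Subgraphs

A subgraph $H$ of $G^\circ$ is *small* if it has at most $2M$ links. It may contain isolated vertices. Let $E(H)$ be its links, $I(H)$ its inner vertices, and $c(H)$ its total link cost. Let $\sigma_j(H)$ count the demands other than $j$ that have a port in $H$. For a set $A$ of at most two inner vertices, define
$$F_{j,A}(H)=c(H)-\lambda|E(H)|+\lambda|I(H)\setminus A|+\kappa\,\sigma_j(H).$$
Demand $j$ is *good* if $F_{j,\emptyset}(H)\ge0$ for every small $H$.

An *$A$-core* is a nonempty subgraph without isolated vertices in which every inner vertex outside $A$ has degree at least two, and no component is a cycle avoiding $A$. Lemma 1 shows that almost all demands are good and that long cores are expensive.

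**Lemma 1.** *W.h.p. both of the following hold.*

*(a) Fewer than $K/\ln n$ demands fail to be good.*

*(b) For every $A$, every small $A$-core $H$ with more than $M$ links has $F_{1,A}(H)>2\lambda$.*

*Proof:* Summing over small $A$-cores, let
$$Z_{j,A}=\sum_H\exp\big(-\theta F_{j,A}(H)+|E(H)|/\ln n\big).$$
We show that $\mathbb EZ_{j,A}=O(1/M)$, uniformly in $j$ and $A$.

Suppose a core has $b$ vertices of degree at least three outside $A$. Cut it at these vertices, at $A$, and at its ports. This divides its links into $r\ge1$ paths, possibly closed, which we call threads. Writing $\sigma=\sigma_j(H)$, we have
$$3b\le2r,\qquad \sigma\le2r,\qquad r\le 2M,\qquad |E(H)|-|I(H)\setminus A|=r-b .$$

Fix $r,b,\sigma$. There are at most $n^bK^\sigma$ choices for the $b$ vertices and the $\sigma$ demands. Each end of a thread is then one of at most $\Delta(b+2\sigma+4)=O(M)$ half-links. Each interior vertex of a thread, together with its two half-links, can be chosen in at most $\sum_vd(v)(d(v)-1)=\nu\ell$ ways.

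All the specified pairs are present with probability at most $2\ell^{-|E(H)|}$. Given this, $e^{-\theta c(H)}$ has mean $\phi(\theta)^{|E(H)|}$. Apart from the overall factor of two, each thread therefore contributes at most
$$O(M^2)\sum_{i=1}^{2M}(\nu\ell)^{i-1}\ell^{-i}\phi(\theta)^ie^{i/\ln n}\le\frac{CM^3}{n}$$
for a constant $C$. Since $r-b\ge r/3$, the cores with parameters $r,b,\sigma$ contribute at most
$$2n^bK^\sigma\Big(\frac{CM^3}{n}\Big)^r\Big(\frac n{M^{12}}\Big)^{r-b}K^{-\sigma}\le2\Big(\frac CM\Big)^r .$$
There are $O(r^2)$ choices of $(b,\sigma)$, so summing over $r\ge1$ gives $\mathbb EZ_{j,A}=O(1/M)$.

For (a), suppose a small $H$ has $F_{j,\emptyset}(H)<0$. Deleting an isolated vertex, an inner leaf with its link, or a cycle component does not increase $F_{j,\emptyset}$. The empty graph has value zero, so these deletions end at an $\emptyset$-core of negative value. Thus $Z_{j,\emptyset}>1$, which has probability $O(1/M)$. Markov's inequality gives (a).

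For (b), w.h.p. $\sum_AZ_{1,A}\le n^2$. Every core in (b) then satisfies $\theta F_{1,A}(H)\ge M/\ln n-2\ln n>2\theta\lambda$. ∎

### B. Construction of the Potentials

Assume the conclusions of Lemma 1. List all ports as $p_1,\dots,p_m$. At stage $i\in\{0,\dots,m\}$, charge each terminal as follows:

- $\lambda$ for each of its ports $p_a\in H$ with $a>i$;
- a single $\kappa$ if it has any port $p_a\in H$ with $a\le i$.

Every terminal with a port in $H$ is charged at least $\kappa$. Let $f_i(H)$ be the total charge, and put
$$\delta_i(H)=c(H)-\lambda|E(H)|+\lambda|I(H)|+f_i(H).$$
The indicator that $H$ meets a given set is submodular, and all other terms are additive. Hence
$$\delta_i(H\cup H')+\delta_i(H\cap H')\le\delta_i(H)+\delta_i(H'). \tag{2}$$

The discount $\delta_{i-1}(H)-\delta_i(H)$ is zero if $p_i\notin H$. Otherwise, it is $\lambda$ if $H$ contains an earlier port of the same terminal, and $\lambda-\kappa$ if not. Thus the discount is nonnegative and does not decrease when $H$ grows.

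For a set $B$ of one or two vertices, let $D_i(B)$ be the minimum of $\delta_i(H)$ over small $H$ containing $B$. For vertices $u,v$ and a port $p$, define
$$\psi_i(B)=D_{i-1}(B)-D_i(B)\ge0,$$
$$g(u,v)=D_m(u,v)-D_m(v)\ge0,\qquad \chi_p(v)=D_m(p,v)-D_m(v).$$
The potentials $\psi_i$ will measure the capacity available to individual ports, and $\chi_p$ will measure the remaining cost of working traffic. Lemma 2 shows that an arc's cost pays for all of them together.

**Lemma 2.** *For every arc $(u,v)$ of $G^\circ$ and every port $p$,*
$$\sum_{i=1}^m\big(\psi_i(u)-\psi_i(v)\big)^++g(u,v)\le c_{uv}, \tag{3}$$
$$\chi_p(v)-\chi_p(u)\le g(u,v). \tag{4}$$

*Proof:* We first show that every $H$ attaining $D_i(B)$ has at most $M$ links. The subgraph consisting only of $B$ gives $\delta_i(H)\le2\lambda$. Let $A$ be the inner vertices of $B$. Since costs are positive, $H$ has no inner leaf outside $A$ and no cycle component avoiding $A$. After its isolated vertices are deleted, it is empty or an $A$-core, and its value of $F_{1,A}$ is at most $\delta_i(H)$. Lemma 1(b) proves the claim. In particular, the union of two minimizers is small.

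Let $H$ attain $D_i(u)$, and let $H'$ attain $D_{i-1}(u,v)$. By (2) for $\delta_{i-1}$ and the monotonicity of the discount,
$$D_{i-1}(u)+D_i(u,v)\le\delta_{i-1}(H\cap H')+\delta_i(H\cup H')\le\delta_i(H)+\delta_{i-1}(H').$$
This says that $\psi_i(u)\le\psi_i(u,v)$. Likewise, $\psi_i(v)\le\psi_i(u,v)$. Therefore
$$\sum_i\big(\psi_i(u)-\psi_i(v)\big)^+\le\sum_i\big(\psi_i(u,v)-\psi_i(v)\big)=D_0(u,v)-D_0(v)-g(u,v),$$
where the second sum telescopes.

Now take a minimizer for $D_0(v)$. If it does not contain $u$, add $u$ and the link $\{u,v\}$. Every vertex has weight $\lambda$ at stage zero, so this changes $\delta_0$ by $c_{uv}$. Thus $D_0(u,v)-D_0(v)\le c_{uv}$, proving (3).

Finally, apply (2) to minimizers for $D_m(p,u)$ and $D_m(u,v)$. Their union contains $p$ and $v$, and their intersection contains $u$. Hence $D_m(p,v)+D_m(u)\le D_m(p,u)+D_m(u,v)$, which is (4). ∎

Lemma 3 evaluates the potentials at the ports.

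**Lemma 3.** *Let $j$ be good, and let $p=p_i$ be a port of $s_j$.*

*(a) We have $\psi_i(p)\ge\lambda-\kappa$, and $\psi_i$ is zero at every other port.*

*(b) The potential $\chi_p$ is constant on the ports of each terminal. It is zero at $s_j$ and at least $\kappa$ at $t_j$.*

*Proof:* Since $j$ is good, every small $H$ satisfies, at every stage $a$,
$$\delta_a(H)\ge f_a(H)-\kappa\,\sigma_j(H). \tag{5}$$
The terminals of other demands are charged at least $\kappa\sigma_j(H)$ in total. So $\delta_a(H)$ is at least the combined charge of $s_j$ and $t_j$. This gives $D_{i-1}(p)\ge\lambda$. The isolated vertex $p$ gives $D_i(p)\le\kappa$, so $\psi_i(p)\ge\lambda-\kappa$.

Let $p'\ne p$ be a port, and let $H$ attain $D_i(p')$. If $p\notin H$, then $\delta_{i-1}(H)=\delta_i(H)$, so $\psi_i(p')=0$. If $p\in H$, then $H$ meets at least $\sigma_j(H)+1$ terminals. The terminal of $p'$ is charged at least $f_i(\{p'\})$, and each of the others at least $\kappa$. By (5),
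$$D_i(p')\ge f_i(\{p'\})=f_{i-1}(\{p'\})\ge D_{i-1}(p').$$
Again $\psi_i(p')=0$.

For (b), adding an isolated port of a terminal that $H$ already meets does not change $\delta_m(H)$. Thus $\chi_p$ is constant on each terminal, and $\chi_p(p)=0$. If $p'$ is a port of $t_j$, then (5) gives $D_m(p,p')\ge2\kappa$, while $D_m(p')\le\kappa$. ∎

### C. The Bound for All Allocations

We now combine the potentials with the protection requirements.

**Theorem 1.** *In the model of Section II, with $K\le n^{1-\eta}$, w.h.p. the following holds for all $q\in[0,1]$:*
$$T(q)\ge KL+\frac{\ln(n/K)}{\alpha}\sum_{j=1}^K\big(h_q(d(s_j))-1\big)-O(K\ln\ln n).$$
*The same bound holds with all sources replaced by their destinations.*

*Proof:* Let $x$ be feasible. Summing over arcs, put
$$Y_i=\sum x_{uv}\big(\psi_i(u)-\psi_i(v)\big)^+,\qquad W=\sum x_{uv}\,g(u,v).$$
By (3), the cost of $x$ is at least $W+\sum_iY_i$. Decompose all flows into simple paths of $G$, discarding cycles.

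Let $j$ be good. By (4) and Lemma 3(b), every $s_j$–$t_j$ path has $g$-length at least $\kappa$, even if it passes through other terminals. The working flows are carried simultaneously, so $W$ is at least $\kappa$ times the number of good demands.

Next consider a path leaving $s_j$ through port $p_i$. It stays in $G^\circ$ until it first reaches another port. By Lemma 3(a), $\psi_i$ falls by at least $\lambda-\kappa$ on this segment. Hence, with or without a failure, $Y_i$ is at least $\lambda-\kappa$ times the flow of demand $j$ leaving through $p_i$.

Let $J$ index the ports of $s_j$. Applying this to the working flow, and then to the failure of the link at each $p_a$, gives
$$\sum_{i\in J}Y_i\ge\lambda-\kappa,\qquad \sum_{i\in J\setminus\{a\}}Y_i\ge q(\lambda-\kappa)\quad(a\in J). \tag{6}$$
Summing the second inequality over $a$ and combining it with the first yields $\sum_{i\in J}Y_i\ge(\lambda-\kappa)h_q(d(s_j))$. The cost of $x$ is therefore at least
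$$\sum_{j\text{ good}}\Big(\lambda+(\lambda-\kappa)\big(h_q(d(s_j))-1\big)\Big).$$
By Lemma 1(a), the omitted terms total $O(K)$. Substituting (1) proves the bound. Reversing every arc and demand proves it for destinations. ∎

## IV. SOLUTION FOR A SINGLE DEMAND

We show next that disjoint paths attain Theorem 1 when $K=1$. The paths are found by the standard method of growing trees until they meet [7], [9]. We give a version for many ports, which is also needed in Section V.

### A. Short Paths Between Ports

Consider an *ideal tree* whose root has one child. Every other node independently has degree $d$, and hence $d-1$ children, with probability proportional to $d\pi_d$. Its links have independent costs from our distribution. Let $R(\rho)$ count the nodes within distance $\rho$ of the root. The growth theorem for branching processes gives
$$\liminf_{\rho\to\infty}e^{-\alpha\rho}R(\rho)>0\quad\text{almost surely}. \tag{7}$$
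See [14] for nonlattice costs and [15] for lattice costs. Here the number of children is bounded and extinction is impossible.

**Lemma 4.** *Let $U,U'$ be fixed disjoint sets of $w\ge1$ ports each. There are a number $N=\Theta(\ln^2n)$ and a random family of $U$–$U'$ paths in $G^\circ$, called connectors, with the following properties.*

*(a) Each connector has at most $M$ links and costs at most $\alpha^{-1}\ln(n/w)+O(\ln\ln n)$.*

*(b) Each fixed port in $U\cup U'$ is w.h.p. an end of $(1+o(1))N$ connectors. W.h.p. there are $(1+o(1))wN$ connectors in all.*

*(c) The expected number of connectors with prescribed ends is $O(N/w)$. The expected number of pairs of distinct connectors with prescribed ends is $O(N^2/w^2)$.*

*Proof:* Put $S=\lceil\sqrt{n/w}\,\ln n\rceil$ and $N=wS^2/\ell$.

Give each port in $U\cup U'$ an independent ideal tree. Expand its nodes in order of distance from the root, breaking ties by order of discovery. An expansion reveals the degree and link cost of each child. Stop after $S_0=\lceil4S/(\nu-1)\rceil$ expansions.

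The order does not depend on the degrees of unexpanded nodes. So the degrees of the expanded nonroot nodes are independent, and the law of large numbers leaves at least $2S$ revealed, unexpanded nodes w.h.p. By (7), w.h.p. all expanded nodes are within distance $\rho=\alpha^{-1}(\ln S_0+\ln\ln n)\le L$. The expected number of nodes at depth $i$ within distance $L$ is at most $n^2(\nu\phi(2\alpha))^i$, and $\nu\phi(2\alpha)<1$. Thus, for each fixed tree, w.h.p. all revealed nodes have distance at most $\rho+1$ and depth at most $2\ln^2n$.

Run the $2w$ explorations in turn, copying them into $G^\circ$ as its pairing is generated. Place each root on its port. When a child of a placed node is revealed, take the corresponding half-link of the parent. If it is still unpaired, draw its partner uniformly and give the new link the revealed cost. Place the child on the partner's vertex if that vertex is inner, has the revealed degree, and has no previously paired half-link. Otherwise, the child and its descendants are not placed. Each choice of a half-link depends only on the past, so this correctly generates part of the pairing model.

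Only $O(wS+K)$ half-links lie on ports or used vertices. Let $\xi=(wS+K)/n=n^{-\Omega(1)}$. Every possible degree has probability bounded away from zero. We can therefore couple each draw with the revealed degree so that, given that degree and the past, placement fails with probability $O(\xi)$ and any specified half-link is drawn with probability $O(1/n)$. Later ideal variables are independent of this coupling, so both bounds also hold given all the ideal trees.

An unexpanded node *survives* if it is placed and its first further half-link, called its *tip*, is unpaired at the end of the explorations. A node of depth at most $2\ln^2n$ fails to survive only if one of the $O(\ln^2n)$ placements on its root path fails, or one of the $O(\ln^2n)$ half-links it needs is taken by another draw. This has probability $O(\xi\ln^2n)=o(1)$.

By Markov's inequality, each fixed tree w.h.p. has $S$ survivors within the distance and depth bounds. Call its port *ready*, and retain exactly $S$ such tips. W.h.p. $(1-o(1))w$ ports on each side are ready.

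Now pair the remaining $(1-o(1))\ell$ half-links. The copied trees are vertex-disjoint, so each pair joining a retained tip from $U$ to one from $U'$ gives a path. These paths are the connectors. Each has at most $4\ln^2n+1$ links and cost at most $2\rho+3$, proving (a).

A specified pair occurs with probability $(1+o(1))/\ell$, and two distinct pairs occur with probability at most $(1+o(1))/\ell^2$. This proves (c). It also shows that the count at a ready port has mean $(1+o(1))N$ and variance $o(N^2)$. The total has mean $(1+o(1))wN$ and variance $o(w^2N^2)$. Chebyshev's inequality gives (b). ∎

Short paths belonging to a good demand are automatically disjoint.

**Lemma 5.** *Let $j$ be good. Let $P,Q$ be port-to-port paths in $G^\circ$, each with at most $M$ links and cost at most $L+O(\ln\ln n)$. Suppose their four ends are distinct and belong to demand $j$ and at most one other demand. For large $n$, $P$ and $Q$ are vertex-disjoint.*

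*Proof:* Otherwise $H=P\cup Q$ is small and connected, and has four ports. Hence $|E(H)|-|I(H)|\ge3$. Since $j$ is good,
$$c(H)\ge3\lambda-\kappa\ge(2+\eta)L-O(\ln\ln n).$$
This exceeds $c(P)+c(Q)$, a contradiction. ∎

### B. Comparison of PP-DPRA to the Optimum

Theorem 2 determines both costs up to the same lower-order term.

**Theorem 2.** *Consider one demand $(s,t)$ in the model of Section II, and let $k=\min\{d(s),d(t)\}$. W.h.p., for all $q\in[0,1]$,*
$$h_q(k)L-O(\ln\ln n)\le T(q)\le T_{DP}(q)\le h_q(k)L+O(\ln\ln n).$$
*In particular, $T_{DP}(q)/T(q)=1+O(\ln\ln n/\ln n)$.*

*Proof:* The lower bound is Theorem 1 at the endpoint of degree $k$. For the upper bound, match $k$ ports of $s$ with $k$ ports of $t$. By Lemma 4 with $w=1$, w.h.p. each matched pair is joined by a path with at most $M$ links and cost at most $L+O(\ln\ln n)$. The demand is good w.h.p., so these paths are disjoint by Lemma 5. Allocate $h_q(k)/k$ to each. ∎

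The theorem also gives the limit of the savings measured in [1]. Unprotected routing costs $L+O(\ln\ln n)$, and $1+1$ protection costs $2L+O(\ln\ln n)$. The optimal scheme therefore saves a fraction $2-h_q(k)+o(1)$ of the excess cost of $1+1$ protection. This tends to $1$ when $q\le1-1/k$, and to $(k-2)/(k-1)$ when $q=1$.

When $k\ge3$, Theorem 2 also holds if one purchase of capacity can be used in either direction. Assume $d(s)=k$, and on a link $\{u,v\}$ let $z_i=\psi_i(u)-\psi_i(v)$ for the ports of $s$. By (3) on both arcs, $z/c_{uv}$ is a convex combination of zero, signed unit vectors, and differences of two unit vectors. Checking these vectors gives
$$\Big|\sum_iz_i\Big|\le c_{uv},\qquad\sum_a\Big|\sum_{i\ne a}z_i\Big|\le(k-1)c_{uv}.$$
The potential $\sum_i\psi_i$ falls by at least $\lambda$ along every working path. After the link at $p_a$ fails, the same is true of $\sum_{i\ne a}\psi_i$ along every remaining $s$–$t$ path. Weighting the two inequalities by capacity shows that the cost is at least $\lambda h_q(k)$.

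## V. SOLUTION FOR SHARED PROTECTION

Theorem 1 leaves room for sharing to replace $\ln n$ by $\ln(n/K)$ in the cost of protection. We now attain this when $G$ is $d$-regular with $d\ge3$. Spare capacity is placed on connectors from sources to nearby destinations of other demands. Each connector serves as an exit for one demand and as an entrance for another.

A few exceptional demands will receive $1+1$ protection, whose cost is bounded by Lemma 6. We use two facts about random $d$-regular graphs. W.h.p. they are 3-edge-connected [13], and every set $X$ of at most $n/2$ nodes has at least $\gamma|X|$ boundary links, for a constant $\gamma>0$ [16].

**Lemma 6.** *If $G$ is $d$-regular with $d\ge3$, then w.h.p. every two nodes are joined by two link-disjoint paths with $O(\ln n)$ links.*

*Proof:* By expansion, the two nodes are joined by a path $P$ with $O(\ln n)$ links. Delete its forward arcs. The crossings of a cut by $P$ alternate in direction, so a cut with $b\ge3$ links retains at least $(b-1)/2\ge b/3$ arcs in each direction. Forward and backward balls in the remaining digraph thus grow geometrically until they exceed $n/2$ nodes. This gives a directed path $Q$ with $O(\ln n)$ arcs between the same nodes. Canceling opposite arcs of $P$ and $Q$ leaves a flow of value two that uses each link at most once, and it contains the required paths. ∎

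Let $T_{\rm ded}(q)$ be the sum of the $K$ single-demand optima, which is the minimum cost without sharing.

**Theorem 3.** *In the model of Section II, let $G$ be $d$-regular with $d\ge3$, and let $K=n^{\beta+o(1)}$ with $0\le\beta<1$. Fix $q\in[0,1]$ and put $h=h_q(d)$. W.h.p.,*
$$T(q)=\big(1+(1-\beta)(h-1)+o(1)\big)KL,\qquad T_{\rm ded}(q)=\big(h+o(1)\big)KL.$$

*Proof:* By Theorem 2 and Markov's inequality, w.h.p. all but $o(K)$ demands have optimum $(h+o(1))L$. The others cost $O(L)$ each by Lemma 6. This gives $T_{\rm ded}$. Theorem 1 gives the lower bound on $T$. Since $T\le T_{\rm ded}$, only the upper bound for $\beta>0$ remains.

Fix $\epsilon\in(0,1)$. Apply Lemma 4 to all source ports and all destination ports, so that $w=dK$. Each connector costs at most $(1-\beta+o(1))L$. Call demand $j$ *typical* if it is good and satisfies the following conditions:

1. For each $i\le d$, a *working path* in $G^\circ$ joins the $i$th port of $s_j$ to the $i$th port of $t_j$, with at most $M$ links and cost at most $L+O(\ln\ln n)$.
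2. Each of its ports is an end of at least $(1-\epsilon)N$ connectors.
3. The connectors leaving $s_j$ end at distinct destinations other than $t_j$. Those entering $t_j$ start at distinct sources other than $s_j$.

For each $j$, condition 1 holds w.h.p. by Lemma 4 with $w=1$, and condition 2 holds w.h.p. by Lemma 4(b). By Lemma 4(c), condition 3 fails with probability $O(N^2/K)=o(1)$. Thus w.h.p. all but $o(K)$ demands are typical.

Choose a nonterminal node $z$ as a hub, and put
$$y=\frac{h-1}{d(1-\epsilon)N}.$$
Add together the following reservations:

- Capacity $1/d$ on each of the $d$ working paths of every typical demand.
- Capacity $y$ on every connector.
- Capacity $y$ on each of two disjoint paths from every destination to $z$, and from $z$ to every source, chosen by Lemma 6.
- Capacity $1$ on each of two disjoint paths for every atypical demand, also chosen by Lemma 6.

All demands are carried before a failure, and the atypical demands are fully protected. By Lemma 5, the working paths of typical demands are pairwise link-disjoint. A failure therefore interrupts at most one of them, say the $i$th working path of demand $j$.

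Again by Lemma 5, the connectors at the other $d-1$ source ports and the other $d-1$ destination ports of $j$ avoid this path, so they survive. By condition 2, they have total capacity at least $(d-1)(h-1)/d$ on each side.

Send this amount from $s_j$ over its surviving connectors. They reach distinct destinations, each of which receives at most $y$ and forwards it to $z$ on a surviving hub path. In the same way, send it from $z$ to the sources of the surviving connectors that enter $t_j$, and then along those connectors. By condition 3, no reservation is used twice. Including its $d-1$ intact working paths, demand $j$ receives
$$\frac{d-1}{d}+\frac{(d-1)(h-1)}{d}=\frac{(d-1)h}{d}\ge q .$$
The allocation is therefore feasible.

The working paths cost at most $(1+o(1))KL$. The $(1+o(1))dKN$ connectors cost at most
$$\Big(\frac{(1-\beta)(h-1)}{1-\epsilon}+o(1)\Big)KL .$$
The hub paths cost $O(KL/N)=o(KL)$, and the atypical demands cost $o(KL)$. Since $\epsilon$ was arbitrary, the theorem follows. ∎

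## VI. CONCLUSION AND FUTURE DIRECTIONS

We have determined the leading-order cost of partial protection for one demand in sparse random networks. Arbitrary splitting and rerouting save only $O(\ln\ln n)$ over PP-DPRA, out of a total cost of $\Theta(\ln n)$. In random regular networks with distinct demand endpoints, sharing reduces the leading-order cost of protection by the fraction $\ln K/\ln n$. A fixed percentage saving in total cost therefore requires polynomially many demands.

These results are asymptotic and do not predict the particular value of 1.4% observed on 50 nodes. For shared protection with unequal degrees, Theorem 1 applies, but we have not matched it. Reversible capacity with an endpoint of degree two is also left open, as is sharing among demands with common endpoints.
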